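# Solving Generalized Convex MINLP Problems without Relaxing the Integer Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Supporting hyperplane and cutting plane methods for mixed-integer nonlinear programming (MINLP) either evaluate the functions at fractional values of the integer variables or differentiate with respect to those variables. We study how much information is needed when neither is possible. The objective and constraint functions are $f^\circ$-pseudoconvex, and there are $n$ integer variables with values in $\{0,\dots,R\}$, where $R\ge2$. The only available operation compares two integer assignments by solving their continuous subproblems exactly.

We prove that a global minimizer can be found with at most $(C\log\log 4n)^{4n}\log^2R$ comparisons, where $C$ is an absolute constant. The best earlier bound known to us is $2^{O(n^2\log n)}\log R$, and the known lower bound is of order $3^n\log R$. Our bound counts comparisons and subproblems, not arithmetic operations.

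We also show that relaxation has an exponential value. On a class of smooth convex pure integer problems, every deterministic method using only function values at integer points needs $\Omega(3^n\log R)$ evaluations. On the same class, $O(n^22^n\log R)$ evaluations suffice when fractional points are allowed.

**Keywords:** MINLP; Generalized convexities; Unrelaxable integer variables; Derivative-free optimization; Information complexity; Flatness

## 1 Introduction

Most methods for convex MINLP problems work with the integer relaxed problem. The extended supporting hyperplane (ESH) method of Westerlund, Eronen and Mäkelä [17], which covers $f^\circ$-pseudoconvex objective and constraint functions, is a typical example. Its line searches pass through points where the integer variables are fractional. In [17, Section 6.1] it is observed that the $\alpha$ECP method [18] can be run with evaluations at integer points only, but is more efficient when a line search through relaxed points is permitted. This leads to a question that does not depend on any particular method: how much is lost if the integer variables cannot be relaxed?

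When full subgradients are available at integer points, little is lost in the worst case. For convex problems, the centerpoint method of Basu and Oertel [5] uses only such points, and its number of queries is within a polynomial factor of the lower bound of Basu, Jiang, Kerger and Molinaro [4]. Both bounds grow like $2^n$, up to polynomial factors, where $n$ is the number of integer variables. Separation at integer points is also used in [2]. Lower bounds for function value queries, with fractional points allowed, are given in [11].

However, a derivative with respect to an integer variable is itself information about the relaxed problem. If the variable is the number of units in a simulated process, there may be no such derivative to compute. All one can do is fix the integer variables, optimize the continuous ones and compare the results.

Larson, Leyffer, Palkar and Wild [12] gave a globally convergent secant method for convex pure integer problems of this kind. Chirkov et al. [6] proved that the number of comparisons must be at least of order $3^n\log R$, where $R$ bounds the range of the variables. Veselov, Gribanov, Zolotykh and Chirkov [16] gave an algorithm with $2^{O(n^2\log n)}\log R$ comparisons at integer points. To our knowledge, this is the best published upper bound.

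In this paper the upper bound is brought down to
$$
(C\log\log 4n)^{4n}\log^2R .
$$
The exponent $n^2\log n$ is thus replaced by $n\log\log\log n$, which is optimal up to the triple logarithm. The price is a second factor $\log R$, which outweighs the gain only when $R$ is doubly exponential in $n^2\log n$. The number of continuous variables, the Lipschitz constants and the size of the feasible region do not enter the bound. Unlike [16], we give no bound on the running time.

The method replaces supporting hyperplanes by reflections. If $y$ is the worst point of a finite set $Z$, then no point of $2y-\operatorname{conv}Z$ is better than $y$. Exclusion rules of this type go back to Nemirovsky and Yudin [13] and are used in [6, 12, 16]. For the reflection to be large, one needs an integer point deep inside the convex hull of many remaining candidates. Such a point need not exist for a given set of candidates.

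The usual remedy is to branch on lattice subspaces [7, 10, 14]. The flatness theorem of Reis and Rothvoss [14] costs a factor $O(\log^3n)$ per dimension, and the factor in that theorem cannot be reduced below the order $\log n$ [10]. Our main idea is to apply the theorem to sums of $m=O(\log\log n)$ candidates rather than to single candidates. Its cost is then shared by the $m$ summands. The sums are selected by the maximal weight argument that produces spread families in work on sunflowers [1]. Residue classes and symmetric subsets of a convex body have been used in integer programming by Dadush, Eisenbrand and Rothvoss [8].

Section 2 collects the background results. The method is presented in Section 3 and analysed in Section 4. In Section 5 we show that fractional evaluations save an exponential factor, even for smooth convex functions.

## 2 Preliminaries

Throughout the paper, $\log$ is the logarithm to base 2. The $k$-dimensional volume is denoted by $\operatorname{vol}_k$, and a single point has $\operatorname{vol}_0$ equal to 1. A set $M$ is *symmetric* if $M=-M$.

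**DEFINITION 2.1.** Let $h:\mathbb R^N\to\mathbb R$ be locally Lipschitz continuous, and let $h^\circ(x;d)$ be its Clarke generalized directional derivative. The function $h$ is *$f^\circ$-pseudoconvex* if $h(y)<h(x)$ implies $h^\circ(x;y-x)<0$.

Convex functions and smooth pseudoconvex functions belong to this class. An $f^\circ$-pseudoconvex function has convex level sets. It is also $f^\circ$-quasiconvex, that is, $h(y)\le h(x)$ implies $h^\circ(x;y-x)\le0$. For these facts, see [3].

**LEMMA 2.2.** *Let $h$ be $f^\circ$-pseudoconvex. If $h(a)<\tau$ and $h(b)\le\tau$, then $h((a+b)/2)<\tau$.*

*Proof.* Let $c=(a+b)/2$ and suppose that $h(c)\ge\tau$. Then $h^\circ(c;a-c)<0$ and $h^\circ(c;b-c)\le0$. The two directions are opposite and $h^\circ(c;\cdot)$ is sublinear, so the sum of these two numbers is nonnegative. This is a contradiction. □

We will use the cancellation law for nonempty compact convex sets: $A+D\subseteq B+D$ implies $A\subseteq B$. It follows by comparing support functions. The next lemma is due to Stein [15].

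**LEMMA 2.3.** *Let $P$ be a polytope of dimension $k$. There are a point $p$ and a symmetric polytope $M$ such that $p+M\subseteq P$ and $\operatorname{vol}_kM\ge2^{-k}\operatorname{vol}_kP$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, Fubini's theorem gives
$$
\int_P\operatorname{vol}_k\bigl(P\cap(2p-P)\bigr)\,dp=2^{-k}(\operatorname{vol}_kP)^2 .
$$
Choose $p$ where the integrand is at least its mean value, and let $M=(P-p)\cap(p-P)$. □

Let $Q$ be a convex body and $\Lambda$ a lattice of full rank in a Euclidean space $E$. The *covering radius* $\mu(Q,\Lambda)$ is the least $\mu\ge0$ such that $\Lambda+\mu Q=E$.

**THEOREM 2.4.** (Reis and Rothvoss) *There is an absolute constant $C_0\ge1$ with the following property. If $k=\dim E\ge1$, then there is a subspace $W\subseteq E$ of dimension $d\ge1$, with orthogonal projection $\pi$, such that $\pi\Lambda$ is a lattice and*
$$
\mu(Q,\Lambda)\le C_0\log^3(2k)\left(\frac{\det\pi\Lambda}{\operatorname{vol}_d\pi Q}\right)^{1/d}.
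$$

*Proof.* This is the main theorem of [14]. □

From now on we fix
$$
H=4C_0\log^3(2n),\qquad m=\lceil\log H\rceil+2. \tag{1}
$$
Thus $m=O(\log\log4n)$. We need Theorem 2.4 in the following form. The counting argument in the proof is standard, see [7, 14].

**LEMMA 2.5.** *Let $A\subset\mathbb Z^n$ be finite and nonempty, $Q=\operatorname{conv}A$ and $k=\dim Q$. At least one of the following holds.*

(i) *For every $q\in Q$, the set $(q+Q)/2$ contains an integer point.*

(ii) *For some $d\in\{1,\dots,k\}$, the set $A$ is covered by at most $H^d$ affine subspaces of dimension $k-d$.*

*Proof.* If $k=0$, then (i) holds. Let $k\ge1$. After an integer translation we may assume that $0\in A$. Let $E$ be the linear span of $A$, $\Lambda=\mathbb Z^n\cap E$ and $\mu=\mu(Q,\Lambda)$. If $\mu\le1/2$, then every translate of $Q/2$ in $E$ meets $\Lambda$, and (i) holds.

Suppose that $\mu>1/2$. Take $W$, $d$ and $\pi$ from Theorem 2.4 and let $D=\pi(2\mu Q)$. Since $0\in Q$, we have $\pi Q\subseteq D$ and $\pi\Lambda+D=W$. Hence $D$ contains a measurable fundamental domain of $\pi\Lambda$. The translates of this domain by the points of $D\cap\pi\Lambda$ are disjoint and lie in $2D$. Therefore
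$$
|\pi A|\le|D\cap\pi\Lambda|\le\frac{(4\mu)^d\operatorname{vol}_d\pi Q}{\det\pi\Lambda}\le H^d .
$$
The fibers of $\pi:E\to W$ over the points of $\pi A$ give (ii). □

## 3 A reflection method for the problem with unrelaxable integer variables

Consider the problem
$$
\begin{array}{ll}
\min & f(x,u)\\
\text{s.t.} & g_j(x,u)\le0,\quad j=1,\dots,s,\\
& x\in X=L\cap\mathbb Z^n,\quad u\in U.
\end{array}\tag{P}
$$
The functions $f$ and $g_j$ are $f^\circ$-pseudoconvex. The set $L\subseteq[0,R]^n$ is a known convex set with $X\ne\emptyset$, $R\ge2$ is an integer, and $U$ is nonempty, compact and convex. Linear constraints that couple $x$ and $u$ are included among the $g_j$. The functions are defined for fractional $x$, but they will never be evaluated there.

For $x\in X$ let
$$
v(x)=\min_{u\in U}\max\{0,g_1(x,u),\dots,g_s(x,u)\}.
$$
We call $x$ *feasible* if $v(x)=0$. In that case, $\varphi(x)$ denotes the optimal value of (P) with $x$ fixed.

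We define a total preorder $\preceq$ on $X$ as follows. Feasible points come strictly before infeasible ones, feasible points are ordered by $\varphi$, and infeasible points are ordered by $v$. A least element of $X$ gives a global minimizer of (P) if it is feasible, and otherwise shows that (P) is infeasible.

A *comparison* is a test of whether $x\preceq y$ for two points $x,y\in X$. It needs at most two continuous subproblems for each point, and no multipliers. The following lemma is the only property of $\preceq$ that we use.

**LEMMA 3.1.** *Let $y\in X$ and $\emptyset\ne Z\subseteq X$, and suppose that $z\preceq y$ for all $z\in Z$. Then $y\preceq x$ for all $x\in X\cap(2y-\operatorname{conv}Z)$.*

*Proof.* Write $y=(x+p)/2$, where $p=\sum_z\lambda_zz$ is a convex combination of $Z$, and suppose that $x\prec y$. For $z\in Z\cup\{x\}$, let $u_z\in U$ attain $\varphi(z)$ if $z$ is feasible, and $v(z)$ otherwise. Put $u_p=\sum_z\lambda_zu_z$ and $\bar u=(u_x+u_p)/2$.

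Suppose first that $y$ is infeasible. For every $j$ we have $g_j(x,u_x)<v(y)$, and the convexity of the level sets gives $g_j(p,u_p)\le v(y)$. By Lemma 2.2, $g_j(y,\bar u)<v(y)$ for all $j$. Since $v(y)>0$, this contradicts the definition of $v(y)$.

Suppose then that $y$ is feasible. In this case $x$ and all points of $Z$ are feasible, so $(y,\bar u)$ satisfies the constraints. Moreover, $f(x,u_x)<\varphi(y)$ and $f(p,u_p)\le\varphi(y)$. Lemma 2.2 gives $f(y,\bar u)<\varphi(y)$, which is again a contradiction. □

The method maintains a set $S\subseteq X$ of candidates and an incumbent $\hat x$. A *reflection step* with a nonempty set $Z\subseteq X$ has three parts:

- Find a greatest element $y$ of $Z$.
- Replace $\hat x$ by $y$ if $\hat x$ is undefined or $y\preceq\hat x$.
- Delete from $S$ all points of $2y-\operatorname{conv}Z$.

The step takes at most $|Z|$ comparisons. By Lemma 3.1, no deleted point is better than the incumbent.

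It remains to choose the sets $Z$. Let $S_0=S\cap(a+2m\mathbb Z^n)$, where $a\in\mathbb Z^n$, be a largest residue class of $S$ modulo $2m$. Suppose that
$$
B:=2^{-n}|S_0|>1 .
$$
For a nonempty family $\mathcal F\subseteq S_0^m$ of $m$-tuples, let $J(\mathcal F)\subseteq\{1,\dots,m\}$ be the set of positions in which the tuples do not all agree. Let $d(\mathcal F)$ be the dimension of the affine hull of the sums $x^1+\dots+x^m$, where $(x^1,\dots,x^m)\in\mathcal F$. The *weight* of the family is
$$
w(\mathcal F)=|\mathcal F|\,(2H)^{-d(\mathcal F)}B^{-|J(\mathcal F)|}. \tag{2}
$$

A *central pair* of a polytope $P$ of dimension $k$ consists of a point $c$ and a symmetric polytope $M$ such that
$$
c\in a+2\mathbb Z^n,\qquad c+M\subseteq P,\qquad \operatorname{vol}_kM\ge(4m)^{-k}\operatorname{vol}_kP. \tag{3}
$$
Lemma 4.2 will show that a central pair exists whenever the algorithm asks for one.

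**Algorithm 3.1** The reflection algorithm

Set $S=X$ and leave $\hat x$ undefined.

1. If $S=\emptyset$, stop and return $\hat x$.
2. Choose a largest residue class $S_0=S\cap(a+2m\mathbb Z^n)$. If $|S_0|\le2^n$, make a reflection step with $Z=\{y\}$ for some $y\in S_0$ and go to step 1. Otherwise choose a family $\mathcal F\subseteq S_0^m$ of maximum weight, set $J=J(\mathcal F)$ and discard any stored pair $(c,M)$.
3. Let $\mathcal G$ consist of the tuples of $\mathcal F$ whose entries in the positions $J$ all belong to $S$. If $|\mathcal G|\le|\mathcal F|/2$, go to step 1. Otherwise let $V$ be the set of entries of the tuples of $\mathcal G$ in the positions $J$, and let $P=\operatorname{conv}V$.
4. If no pair $(c,M)$ is stored, or if $c+\frac12M\not\subseteq P$, replace $(c,M)$ by a central pair of $P$.
5. Choose an inclusion-maximal set $T\subseteq V$ such that $t-t'\notin\frac16M$ for all distinct $t,t'\in T$. Make a reflection step with $Z=\frac12(c+T)$ and go to step 3.

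Only the reflection steps use information about $f$ and the $g_j$. All other operations depend on the known finite set $S$ alone.

## 4 The convergence proof

A *phase* starts at step 2 and ends at the next return to step 1. An *iteration* is one execution of step 5. A *stage* consists of the iterations made with one choice of the central pair.

We first derive three properties of a family of maximum weight and use them to construct central pairs. We then bound the length of a stage, the number of stages in a phase, and the number of phases.

**LEMMA 4.1.** *Let $\mathcal F$ and $J$ be chosen in step 2, and let $r=|J|$.*

(i) *We have $r\ge1$.*

(ii) *For every $j\in J$ and $x\in S_0$, at most $|\mathcal F|/B$ tuples of $\mathcal F$ have the entry $x$ in position $j$.*

(iii) *Let $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|>|\mathcal F|/2$, and let $Q$ be the convex hull of the partial sums $\sum_{j\in J}x^j$ of the tuples of $\mathcal G$. Then, for every $q\in Q$, the set $(q+Q)/2$ meets $ra+2m\mathbb Z^n$.*

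*Proof.* (i) Since $B>1$ and $2^m\ge4H$,
$$
w(S_0^m)\ge|S_0|^m(2H)^{-n}B^{-m}=\left(\frac{2^m}{2H}\right)^n>1 .
$$
A family with no varying position consists of a single tuple and has weight 1. Hence $r\ge1$.

(ii) Let $\mathcal F'$ be the subfamily in question, and assume that it is nonempty. Then $J(\mathcal F')\subseteq J\setminus\{j\}$ and $d(\mathcal F')\le d(\mathcal F)$. Thus
$$
w(\mathcal F)\ge w(\mathcal F')\ge\frac{B|\mathcal F'|}{|\mathcal F|}\,w(\mathcal F).
$$

(iii) Let $A$ be the set of the partial sums. It lies in $ra+2m\mathbb Z^n$. The entries outside $J$ are constant on $\mathcal F$, so partial sums and full sums differ by a fixed vector. In particular, $\dim Q=d(\mathcal G)\le d(\mathcal F)$.

Apply Lemma 2.5 to the integer set $(A-ra)/(2m)$. Its first alternative is the assertion. The second alternative gives a number $d\ge1$ and a subfamily $\mathcal G'\subseteq\mathcal G$ with
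$$
|\mathcal G'|\ge H^{-d}|\mathcal G|,\qquad d(\mathcal G')\le d(\mathcal F)-d .
$$
Since $J(\mathcal G')\subseteq J$, we obtain
$$
w(\mathcal G')\ge\frac{|\mathcal G|}{|\mathcal F|}H^{-d}(2H)^d\,w(\mathcal F)>2^{d-1}w(\mathcal F)\ge w(\mathcal F).
$$
This contradicts the choice of $\mathcal F$. □

**LEMMA 4.2.** *Every polytope $P$ that reaches step 4 has a central pair.*

*Proof.* Let $k=\dim P$, and let $Q$ be as in Lemma 4.1 (iii) for the current family $\mathcal G$. Then $Q\subseteq rP$. By Lemma 2.3 there are a point $p$ and a symmetric polytope $M_0$ with $p+M_0\subseteq P$ and $\operatorname{vol}_kM_0\ge2^{-k}\operatorname{vol}_kP$.

Write $p=\sum_{x\in V}\lambda_xx$ as a convex combination. For each $x\in V$, choose a tuple of $\mathcal G$ in which $x$ occupies a position of $J$, and let $\sigma_x$ be its partial sum. Then $\sigma_x\in x+(r-1)P$. Consequently, the point $q=\sum_x\lambda_x\sigma_x$ belongs to both $Q$ and $p+(r-1)P$.

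By Lemma 4.1 (iii) there is a point $\sigma\in ra+2m\mathbb Z^n$ with
$$
\sigma\in\tfrac12(q+Q)\subseteq\tfrac12p+\bigl(r-\tfrac12\bigr)P .
$$
Take any $x_0\in V$ and put
$$
c=\frac{\sigma+(m-r)x_0}{m},\qquad M=\frac1{2m}M_0 .
$$
The numerator of $c$ belongs to $ma+2m\mathbb Z^n$, so $c\in a+2\mathbb Z^n$. Moreover,
$$
c+M\subseteq\frac1{2m}(p+M_0)+\Bigl(1-\frac1{2m}\Bigr)P\subseteq P .
$$
Finally, $\operatorname{vol}_kM=(2m)^{-k}\operatorname{vol}_kM_0\ge(4m)^{-k}\operatorname{vol}_kP$. Hence (3) holds. □

Within a phase, the sets $\mathcal G$, $V$ and $P$ can only shrink.

**LEMMA 4.3.** *In every iteration, $Z\subseteq X$ and $|Z|\le(52m)^n$. A stage has at most $(52m)^n$ iterations.*

*Proof.* After step 4 we have $c+\frac12M\subseteq P$. The point $c$ and all points of $T$ lie in $P\subseteq L$ and are congruent to $a$ modulo 2. Thus $Z\subseteq X$.

Let $P_0$ be the polytope for which the current central pair was chosen, and let $k=\dim P_0$. Call a subset of $P_0$ *separated* if no difference of two distinct elements belongs to $\frac16M$. The translates of $\frac1{12}M$ by the points of a separated set are disjoint. They lie in
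$$
P_0+\tfrac1{12}M\subseteq\tfrac{13}{12}P_0-\tfrac1{12}c .
$$
By (3), a separated set therefore has at most $13^k(4m)^k\le(52m)^n$ points. This proves the bound on $|Z|=|T|$.

The maximality of $T$ gives $V\subseteq T+\frac16M$, so
$$
c+\tfrac12M\subseteq P\subseteq\operatorname{conv}T+\tfrac16M .
$$
By the cancellation law, $c+\frac13M\subseteq\operatorname{conv}T$, and hence $c+\frac16M\subseteq\operatorname{conv}Z$. Let $y=(c+t)/2$, with $t\in T$, be the point selected in the reflection step. Then
$$
2y-\operatorname{conv}Z\supseteq c+t-\bigl(c+\tfrac16M\bigr)=t+\tfrac16M .
$$
So every candidate in $t+\frac16M$ is deleted. The points $t$ selected in the iterations of one stage thus form a separated subset of $P_0$, which proves the last claim. □

**LEMMA 4.4.** *A phase has at most*
$$
(n+1)\bigl(1+2n(8m)^n\ln(n^2R)\bigr)
$$
*stages. It deletes at least the fraction $1/(2m(4m)^n)$ of the candidates present at its start.*

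*Proof.* Let $P_0$ and $P_1\subseteq P_0$ be the polytopes at the beginning of two consecutive stages, and let $(c,M)$ be the pair chosen for $P_0$. By step 4, some point $b\in c+\frac12M$ lies outside $P_1$.

Suppose that $P_0$ and $P_1$ have the same dimension $k$. Then $k\ge1$, since $P_1\ne P_0$. The set $b+\frac12M$ lies in $P_0$ and is symmetric about $b$. Separating $b$ from $P_1$ within the affine hull of $P_0$, we see that at least half of the volume of this set lies outside $P_1$. By (3),
$$
\operatorname{vol}_kP_1\le\Bigl(1-\tfrac12(8m)^{-k}\Bigr)\operatorname{vol}_kP_0 .
$$
A $k$-dimensional polytope with integer vertices in $[0,R]^n$ has volume between $1/k!$ and $(\sqrt nR)^k$. The ratio of these numbers is at most $(n^2R)^n$. Hence at most $1+2n(8m)^n\ln(n^2R)$ stages begin with a polytope of any given dimension. The dimension never increases, and the first claim follows. Together with Lemma 4.3, it shows that the phase ends.

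For the second claim, note that $|S_0|\ge(2m)^{-n}|S|$ at the start of the phase. It suffices to show that at least $2^{-n}|S_0|/(2m)$ points are deleted. If $|S_0|\le2^n$, one point is deleted, which is enough.

Otherwise, at the end of the phase at least $|\mathcal F|/2$ tuples have a deleted entry in a position of $J$. By Lemma 4.1 (ii), one deleted point accounts for at most $m|\mathcal F|/B$ of these tuples. So at least $B/(2m)$ points have been deleted. □

The preceding lemmas combine to give the main result.

**THEOREM 4.5.** *Let the functions in (P) be $f^\circ$-pseudoconvex and let the comparisons be exact. Then Algorithm 3.1 finds a global minimizer of (P), or shows that (P) is infeasible, after at most*
$$
(C\log\log4n)^{4n}\log^2R \tag{4}
$$
*comparisons of points of $X$, where $C$ is an absolute constant.*

*Proof.* We have $|X|\le(R+1)^n$. By Lemma 4.4, the set $S$ is empty after at most
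$$
1+2m(4m)^n\,n\ln(R+1)
$$
phases. A phase either consists of a single reflection step with $|Z|=1$, or has the number of stages bounded in Lemma 4.4. By Lemma 4.3, a stage uses at most $(52m)^{2n}$ comparisons. The product of these three bounds is at most $(C_1m)^{4n}\log^2R$ for an absolute constant $C_1$, and (4) follows from (1).

At termination, every $x\in X$ has been deleted in some reflection step. If $y$ is the point selected in that step, then $\hat x\preceq y\preceq x$ by Lemma 3.1. Thus $\hat x$ is a least element of $X$. □

The number of continuous subproblems obeys a bound of the same form. Since only Lemma 3.1 was used, the theorem holds for every total preorder on $X$ with that property. In particular, it holds for the discrete convic functions of [6, 16], which have the property by definition.

For convex problems in which every integer assignment is feasible, the subproblems need not be solved exactly. The errors do not accumulate and are not amplified by the dimension.

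**COROLLARY 4.6.** *Suppose that $f$ and the $g_j$ are convex and that every $x\in X$ is feasible. Run Algorithm 3.1 with comparisons of values $\tilde\varphi(x)$ satisfying $|\tilde\varphi(x)-\varphi(x)|\le\delta$. Then the bound (4) remains valid, and $\varphi(\hat x)\le\min_X\varphi+4\delta$.*

*Proof.* Lemmas 4.1–4.4 hold whatever the outcomes of the comparisons are, so (4) remains valid. Let $x$ be deleted in a step with the set $Z$ and the selected point $y$. The optimal value function $\varphi$ is convex on $\operatorname{conv}X$, so
$$
\varphi(x)\ge2\varphi(y)-\max_{z\in Z}\varphi(z)\ge2\bigl(\tilde\varphi(y)-\delta\bigr)-\bigl(\tilde\varphi(y)+\delta\bigr)=\tilde\varphi(y)-3\delta .
$$
On the other hand, $\varphi(\hat x)\le\tilde\varphi(\hat x)+\delta\le\tilde\varphi(y)+\delta$. □

## 5 The value of relaxing the integer variables

In this section there are no continuous variables and no nonlinear constraints. A method observes exact values of a smooth convex function $f$. We take $n\ge2$, $R\ge2$ and
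$$
L=[0,2]^{n-1}\times[0,R],\qquad X=L\cap\mathbb Z^n,\qquad N=|X| .
$$
The lower bound below has the same order as the comparison bound of [6]. We include a proof because we need it for exact values of smooth convex functions.

An ordering $x_1,\dots,x_N$ of $X$ is called *admissible* if $x_i\notin\operatorname{conv}\{x_1,\dots,x_{i-1}\}$ for all $i$.

**LEMMA 5.1.** *There are numbers $\Gamma\ge2$ and $K>0$, depending only on $n$ and $R$, with the following property. For every admissible ordering and all integers $0\le e_1<\dots<e_N\le N$, there is a convex function $f$ with a $K$-Lipschitz gradient such that $f(x_i)=\Gamma^{e_i}$ for all $i$.*

*Proof.* For each admissible ordering, fix affine functions $\ell_i$ with $\ell_i(x_i)=1$ and $\ell_i(x_j)\le0$ for $j<i$. There are finitely many orderings, so we can choose $\Gamma\ge2$ such that $\Gamma\ge N\ell_i(x)^2$ for all these functions and all $x\in X$.

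Write $t_+=\max\{t,0\}$ and define
$$
f(x)=\sum_{i=1}^Nw_i\,\ell_i(x)_+^2,\qquad w_i=\Gamma^{e_i}-\sum_{j<i}w_j\,\ell_j(x_i)_+^2 .
$$
Induction on $i$ gives $0\le w_i\le\Gamma^{e_i}$. Thus $f$ is convex, has a Lipschitz gradient and takes the required values. Only finitely many functions arise in this way, so one constant $K$ serves for all of them. □

**THEOREM 5.2.** *Let $K$ be as in Lemma 5.1. Suppose that a deterministic method evaluates $f$ only at points of $X$. Suppose also that, for every convex $f$ with a $K$-Lipschitz gradient, it returns $\hat x\in X$ with $f(\hat x)<\min_Xf+1$. Then it needs at least $(3^{n-1}-1)\log(R+1)$ evaluations in the worst case.*

*Proof.* The set $X$ consists of $3^{n-1}$ lines parallel to the last coordinate axis. Number them $\nu=0,1,\dots$ so that the number of entries 0 or 2 among the first $n-1$ coordinates is nondecreasing. Line 0 is the central line.

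On each line we maintain an interval of undecided points, which is initially the whole line. To *decide* an end point of an interval of $l$ points on line $\nu$ means to give it the exponent $\nu(R+1)+l$ and remove it from the interval.

When the method evaluates an undecided point, we decide the points one by one from the nearer end of the interval, up to and including that point. The answer to every evaluation is $\Gamma$ raised to the exponent of the point. An evaluation leaves at least $\lfloor l/2\rfloor$ of the $l$ undecided points on its line.

Suppose that the method stops after fewer than $(3^{n-1}-1)\log(R+1)$ evaluations. Then some line $\nu\ge1$ still has undecided points. Decide all remaining points of $X$, and let $x'$ be the last point decided on line $\nu$. The point $x'$ was never evaluated, and the exponents are now exactly $1,\dots,N$. Form a second assignment by changing the exponent of $x'$ to 0.

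We claim that both assignments give admissible orderings. Suppose that $x$ is a convex combination of earlier points, all with positive coefficients. These points agree with $x$ in every coordinate $i<n$ in which $x$ has the value 0 or 2. Any point with this property on another line has more entries 0 or 2 than $x$. It therefore comes later than $x$, unless it is $x'$ in the second assignment.

Hence at most one point of the combination lies off the line of $x$. A single such point would move the combination off that line, so all the points lie on it. This is impossible, because $x$ was an end point of its interval when it was decided, and the earlier points on its line are the other points of that interval. The claim follows.

Lemma 5.1 now gives two functions that agree with all the answers. The minimizer of the first lies on line 0, and the minimizer of the second is $x'$. For each function, every other point of $X$ is worse by at least $\Gamma-1\ge1$. The method therefore fails on one of them. □

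The upper bound for relaxed evaluations is the centerpoint method of [5] with difference quotients in place of gradients.

**THEOREM 5.3.** *Let $K,\varepsilon>0$ be given, and let $f$ be convex with a $K$-Lipschitz gradient. If $f$ may be evaluated anywhere in $L$, then a point $\hat x\in X$ with $f(\hat x)\le\min_Xf+\varepsilon$ can be found deterministically with at most $(n+1)\bigl(1+2^nn\ln(R+1)\bigr)$ evaluations.*

*Proof.* Doignon's theorem [9] states that finitely many convex sets in $\mathbb R^n$ have a common integer point if any $2^n$ or fewer of them have one. Let $S\subseteq X$ be the nonempty set of remaining candidates, with $S=X$ at the start. Consider the subsets of $S$ with more than $(1-2^{-n})|S|$ elements. Any $2^n$ of them share a point of $S$, so their convex hulls have a common point $c\in X$. Every closed halfspace containing $c$ then contains at least $2^{-n}|S|$ points of $S$.

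Evaluate $f$ at $c$ and at $n$ sufficiently close points of $L$, one along each coordinate direction. Since $K$ is known, the difference quotients give a vector $\xi$ with
$$
\|\xi-\nabla f(c)\|\le\frac{\varepsilon}{\sqrt nR}.
$$
Delete all $x\in S$ with $\xi^T(x-c)\ge0$. By convexity, these points satisfy $f(x)\ge f(c)-\varepsilon$. After at most $1+2^nn\ln(R+1)$ rounds the set $S$ is empty, and the best of the points $c$ is returned. □

Take $\varepsilon=1/2$ and $K$ as in Lemma 5.1. Theorems 5.2 and 5.3 then concern the same class of problems. On this class, forbidding fractional evaluations increases the deterministic worst-case number of evaluations by a factor $\Omega\bigl((3/2)^n/n^2\bigr)$.

## 6 Conclusions

We have shown that MINLP problems with $f^\circ$-pseudoconvex objective and constraint functions can be solved globally with $(C\log\log4n)^{4n}\log^2R$ exact comparisons of integer assignments. No fractional evaluations and no derivatives with respect to the integer variables are needed. For deterministic methods that use only function values, relaxation is nevertheless worth an exponential factor, already for smooth convex pure integer problems.

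Three questions remain open. We have not determined whether $2^{O(n)}$ comparisons suffice, up to powers of $\log R$. We also do not know whether the second factor $\log R$ in (4) can be removed. Finally, Algorithm 3.1 as stated enumerates the candidates and families of tuples, so an implementation with a comparable running time would need further ideas.
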